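# Sublinear Robust Tensor Power Method for Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal tensor decomposition is a basic step in learning from higher moments, and it is usually computed by the tensor power method. Deng, Song and Yin gave a robust version for any order $p$ and dimension $n$, with $\tilde O(n^p)$ preprocessing time, $\tilde O(n^p)$ space, and $\tilde O(n^{p-1})$ time per iteration. We show that most of the tensor need not be read. For rank $k$, adversarial noise of spectral norm $\delta$, and target error $\epsilon$, our algorithm reads $\tilde O(Q)$ entries, where $Q=kn^2+n^p\delta^2/\epsilon^2$. It takes $\tilde O(kQ)$ total time and $\tilde O(nk)$ space. It needs no incoherence assumption and allows polynomially more noise than their theorem. We also prove that $\Omega(n^p\delta^2/\epsilon^2)$ entries are necessary. Under their hypotheses, for $p\ge4$ and $k\le n/2$, the number of entries needed is therefore $\tilde\Theta(n^{p-1})$.

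## 1 Introduction

Many latent variable models can be learned by decomposing a moment tensor [AGH+14]. After whitening, that tensor has the form

$$A=\sum_{i=1}^k\lambda_iv_i^{\otimes p}+E\in\mathbb R^{n^p},$$

where the $v_i$ are orthonormal and $E$ is noise. The task is to recover the pairs $(\lambda_i,v_i)$.

An exact step of the tensor power method touches all $n^p$ entries, although the answer has only about $nk$ parameters. Sketching makes the steps cheaper, both for $p=3$ [WTSA15] and for general $p$ [DSY23]. However, building the sketch still requires the whole input. Song, Woodruff and Zhang [SWZ16] avoid this by importance sampling when the slice norms are known. They estimate these norms for even $p$ with positive weights, and for $p=3$ with small $k$.

This leaves a natural question: for arbitrary order and rank, how much of a noisy orthogonal tensor must be read?

### 1.1 Our Result

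Assume $\lambda\le|\lambda_i|\le\Lambda$ and $\|E\|\le\delta$. As in [DSY23], we seek each $\lambda_i$ to error $\epsilon$ and each $v_i$ to error $\epsilon/|\lambda_i|$. The order $p\ge3$ is fixed, and $\tilde O$ hides powers of $\log(n\Lambda/\epsilon)$.

**Theorem 1.1** (Informal version of Theorem C.1). *Let $\epsilon\le\lambda/\sqrt n$. Let $\delta$ be at most a small constant times $\min\{\epsilon,\ \lambda/(n^{(p-2)/2}\log^{3/2}n)\}$. Put*

$$Q:=kn^2+n^p\delta^2/\epsilon^2 .$$

*Algorithm 1 recovers all $k$ pairs from $\tilde O(Q)$ entries, in $\tilde O(kQ)$ total time and $\tilde O(nk)$ space. For $k\le n^{0.32}$, it can also be implemented in $\tilde O(Q)\cdot n^{o(1)}$ time.*

**Theorem 1.2** (Informal version of Theorem D.1). *Let $k\le n/2$. Every adaptive randomized algorithm must read $\Omega(n^p\delta^2/\epsilon^2)$ entries. If $k\ge6$, and either $p$ is odd or the weights may have both signs, it must read $\Omega(n^2)$ entries even when $E=0$.*

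The main theorem of [DSY23] (Theorem C.2 there) assumes positive weights, $\delta\le\epsilon/(100\sqrt n)$, and $\epsilon$ at most a small constant times $\lambda/(kn^{(p-2)/2})$. For large $n$ these conditions imply ours. The last four rows below compare costs under their conditions.

| | [DSY23] | This paper |
|---|---|---|
| Largest $\delta/\lambda$, up to constants | $1/(kn^{(p-1)/2})$ | $1/(n^{(p-2)/2}\log^{3/2}n)$ |
| Smallest error $\epsilon$ | $O(\sqrt n\,\delta)$ | $O(\delta)$ |
| Entries read | $n^p$ | $\tilde O(n^{p-1}+kn^2)$ |
| Space | $\tilde O(n^p)$ | $\tilde O(nk)$ |
| Time for all $k$ pairs | $\tilde O(n^p+k^2n^{p-1})$ | $\tilde O(kn^{p-1}+k^2n^2)$ |
| Lower bound on entries | none | $\Omega(n^{p-1})$ |

Their procedure returns one pair after $\tilde O(k)$ iterations, which explains the factor $k^2$. Their sketch also costs a factor $\epsilon^{-2}$, which their theorem and the table omit.

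Our entry bound is optimal up to logarithms whenever $k\le n/2$ and the second term of $Q$ dominates. In the setting of [DSY23], this covers every $p\ge4$ and every $k\le n/2$. If also $k\le n^{0.32}$, the whole decomposition takes about as long as one of their iterations. When the first term of $Q$ dominates, as it does in their setting for $p=3$, our two bounds need not match (see Section 5).

### 1.2 Related work

**Robust tensor decomposition.** For $p=3$ and worst-case noise, the power method analyses of [AGH+14, WA16] require $\delta=O(\lambda/n)$. Sum-of-squares and spectral algorithms tolerate noise whose matrix unfoldings have small constant norm [MSS16, SS17]. Perturbation bounds for the decomposition appear in [MHG15, AY20]. These works use the whole tensor. Our warm start borrows from [MSS16, SS17] the idea of repeating a Gaussian contraction until one component stands out.

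**Sketching and sampling.** The closest works are [WTSA15, SWZ16, DSY23]. Sampling indices by the squared coordinates of the iterate comes from [SWZ16]. The error of the estimators in these papers scales with the Frobenius norm of $A$, signal included. In our bound, only the noise is divided by $\epsilon$.

**Tensor completion.** Adaptive sampling can complete a low rank tensor from very few entries under incoherence assumptions [KS13, HKI23]. In particular, [HKI23] applies simultaneous diagonalization to a few densely sampled slices, with a guarantee for noiseless inputs. For positive semidefinite matrices, sublinear algorithms are known without incoherence [MW17, BCW20].

**Leverage scores.** We use ridge leverage scores [CMM17], and we lower the ridge geometrically as in [LMP13, KLM+14]. Sampling a multi-index one coordinate at a time appears in [WZ20, BMM+23]. There the factor matrices are given, whereas here they are the unknowns.

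**Roadmap.** Section 2 explains the ideas, and Section 3 fixes the model. Section 4 gives the algorithm and the guarantees of its three stages. Section 5 lists open questions. The proofs are in the Appendix.

## 2 Technique Overview

Put $r=p-2$. Fixing the last $r$ indices of $A$ to $J=(a_1,\dots,a_r)$ gives an $n\times n$ *slice* $M_J$. Without noise, all slices have the same eigenvectors $v_i$, with eigenvalues $\lambda_iv_i(a_1)\cdots v_i(a_r)$. Sampling slices therefore changes eigenvalues but never rotates eigenvectors.

**Finding the important slices.** A sparse component may show up in only one of the $n^r$ slices, so uniform sampling fails. We choose $J$ one coordinate at a time. The $n$ fibers $A(I,e_a,\dots,e_a)$ determine the distribution of the first coordinate. Orthogonality prevents cancellation in these fibers, whatever the signs and the parity of $p$.

For later coordinates, we need the components that are large at all of $a_1,\dots,a_s$. We isolate them with a matrix harmonic mean built from the diagonal slices $M_{(a_m,\dots,a_m)}$. Inversion reverses the positive semidefinite order, so this is stable under noise without any eigenvalue gap.

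**Removing the condition number.** Large weights can hide small ones. We whiten with an approximation $G$ to $\sum_i\lambda_i^2v_iv_i^\top+\theta^2I$. The slices sampled at level $\theta$ give a good enough $G$ for level $\theta/2$. At the last level, whitened Gaussian combinations of the slices reveal every $v_i$ to constant accuracy.

**Power iteration without subtracting components.** We refine the components from large weight to small, by the step $x\mapsto\sum_Jw(J)M_Jx$. The *probe* $w$ is a sparse unbiased estimate of a vector close to $v_i^{\otimes r}$. We correct it with fresh samples until it is almost orthogonal to the tensor powers of the components already found. Those components then get small eigenvalues, and their estimation errors never enter as additive noise. The only additive error comes from $E$. With $N$ slices its second moment is $O(\delta^2+n^r\delta^2/N)$.

**Lower bounds.** For a flat component under Gaussian noise, each entry carries little information, and Fano's inequality applies. For the $\Omega(n^2)$ bound, we hide a constant-size orthogonal tensor whose diagonal is zero.

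## 3 Preliminary

Throughout, $p\ge3$ is fixed, $r:=p-2$, $n\ge3$, and $\ell:=\log(n\Lambda/\epsilon)$. The symbols $O$, $\lesssim$ and $\asymp$ hide constants depending only on $p$. For matrices, $\asymp$ refers to the positive semidefinite order. We write $\|\cdot\|$ for the Euclidean norm and the matrix spectral norm.

For a tensor, $\|E\|:=\max_{\|x\|=1}|E(x,\dots,x)|$. Symmetrizing $A$ costs $p!$ reads per entry and does not change $\|E\|$, so we assume $E$ is symmetric. Banach's theorem [Ban38] then gives $|E(x_1,\dots,x_p)|\le\|E\|$ for all unit vectors $x_1,\dots,x_p$.

For $h\in\mathbb R^n$ and $J=(a_1,\dots,a_s)$, put $h(J):=h(a_1)\cdots h(a_s)$, with $h(\emptyset)=1$. For $J\in[n]^r$ and $w\in\mathbb R^{n^r}$, put

$$M_J:=A(I,I,e_{a_1},\dots,e_{a_r}),\qquad A(I,x,w):=\sum_Jw(J)M_Jx .$$

Define $E(I,x,w)$ in the same way.

**Assumption 3.1.** The algorithm is given $k,\lambda,\Lambda,\delta,\epsilon$, and the following hold for a small constant $c_0=c_0(p)$.

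- $A=\sum_{i=1}^k\lambda_iv_i^{\otimes p}+E$, where $V=[v_1,\dots,v_k]$ has orthonormal columns.
- $0<\lambda\le|\lambda_i|\le\Lambda$ for all $i\in[k]$.
- $\|E\|\le\delta$ and $\epsilon\le\lambda/\sqrt n$.
- $0<\delta\le c_0\min\{\epsilon,\ \lambda/(n^{r/2}\log^{3/2}n)\}$.

**Definition 3.2.** A list of $k$ pairs $(\hat\lambda_i,\hat v_i)$ is an *$\epsilon$-decomposition* if, after reordering, there are signs $\chi_i$ such that for all $i$,

$$|\hat\lambda_i-\chi_i^p\lambda_i|\le\epsilon,\qquad\|\hat v_i-\chi_iv_i\|\le\epsilon/|\lambda_i| .$$

The signs are needed because $(\lambda_i,v_i)$ and $((-1)^p\lambda_i,-v_i)$ give the same tensor.

We count arithmetic operations, and charge $\tilde O(d^3)$ for a $d\times d$ symmetric eigendecomposition. The input is read-only, and space means working space. "Entries read" counts distinct entries; repeated reads are charged to the running time.

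## 4 Sublinear Tensor Power Method Analysis for General Order $p\ge3$

We choose small constants in the order $c_1,c_2,c_0$, each depending on $p$ and on the earlier ones. The constants hidden in error estimates never depend on these three. The letter $C$ denotes a sufficiently large constant. Put

$$\eta:=\frac{c_2}{\log n},\qquad\theta_*:=\sqrt\eta\,\lambda,\qquad\beta:=2n^{r/2}\delta,\qquad K:=k+\frac{n^r\delta^2}{\epsilon^2}.$$

Then $Q=Kn^2$. We may assume $\eta\le1/20$, and Assumption 3.1 gives

$$\beta\le\eta\,\theta_* .\tag{1}$$

Extend $v_1,\dots,v_k$ to an orthonormal basis of $\mathbb R^n$, set $\lambda_i=0$ for $i>k$, and define

$$G_\theta:=\sum_{i=1}^n(\lambda_i^2+\theta^2)v_iv_i^\top .$$

**Algorithm 1** (Main algorithm).

1. **Sparsify** (Sections B.1–B.3). Let $\theta$ be the least number of the form $2^m\theta_*$ that is at least $\Lambda$. Set $G\leftarrow\theta^2I$. Repeat the following.
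   - Sample sparse weights $\alpha$ on $[n]^r$ from the scores defined by $G$ and $\theta$.
   - With $Y=\sum_J\alpha(J)M_J^2$, set $Z\leftarrow\mathrm{LowRank}(Y)$ and $G\leftarrow ZZ^\top YZZ^\top+\theta^2I$.
   - Stop if $\theta=\theta_*$. Otherwise halve $\theta$.
2. **WarmStart** (Section B.4). Repeat the following $\lceil Ck\log^{3/2}n\rceil$ times.
   - Draw independent standard Gaussians $g_J$, and let $M=\sum_Jg_J\sqrt{\alpha(J)}M_J$.
   - Keep the top eigenvector of $ZZ^\top MG^{-1}MZZ^\top$ if the top eigenvalue gap is at least $1/2$ and the direction is new.

   Then use $G$ to estimate each $|\lambda_i|$ within a constant factor.
3. **Refine** (Sections B.5–B.6). Process the components in decreasing order of estimated weight. For each, run $O(\ell)$ sampled power steps and estimate its weight.

### 4.1 Useful facts

These facts are proved in Section A.1.

**Fact 4.1.** *For each $J\in[n]^r$, we have $M_J=M_J^*+E_J$, where $M_J^*=\sum_i\lambda_iv_i(J)v_iv_i^\top$ and $E_J$ is symmetric with $\|E_J\|\le\delta$.*

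**Fact 4.2.** *If $\|B-B'\|\le b$ and $t>0$, then $BB^\top+t^2I\preceq(1+b/t)^2(B'B'^\top+t^2I)$.*

**Fact 4.3.** *For unit vectors $u,v$ and any $x\neq0$, we have $\big\|x/\|x\|-v\big\|\le2\|x-v\|$ and $\|u^{\otimes r}-v^{\otimes r}\|\le r\|u-v\|$.*

### 4.2 Sampling and convergence guarantees

**Lemma 4.4** (Sparsify). *Suppose Assumption 3.1 holds. With probability at least $1-n^{-2}$, the final $\alpha,Z,G$ have these properties.*

1. *$\sum_J\alpha(J)\le2n^r$, and $\alpha$ has $\tilde O(\min\{K,n\})$ nonzero entries.*
2. *The numbers $\Sigma_{ij}:=\sum_J\alpha(J)v_i(J)v_j(J)$ satisfy $|\Sigma_{ij}-\mathbf 1[i=j]|\le2\eta$ for $i,j\in[k]$.*
3. *$(1-8\eta)G_{\theta_*}\preceq G\preceq(1+8\eta)G_{\theta_*}$.*
4. *$Z$ has $\tilde O(k)$ orthonormal columns, and $\|(I-ZZ^\top)V\|\le\eta$.*

**Lemma 4.5** (WarmStart). *Suppose that*

- *Assumption 3.1 holds;*
- *$\alpha,Z,G$ are as in Lemma 4.4.*

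*Then, with probability at least $1-n^{-2}$, WarmStart returns unit vectors $u_1,\dots,u_k$ and numbers $\bar\lambda_i\in\{\lambda,2\lambda,4\lambda,\dots\}$ such that, up to order and signs,*

$$\|u_i-v_i\|\le c_1,\qquad|\lambda_i|/2\le\bar\lambda_i\le4|\lambda_i| .$$

**Lemma 4.6** (Refine). *Suppose that*

- *Assumption 3.1 holds;*
- *$u_i,\bar\lambda_i$ are as in Lemma 4.5.*

*Then Refine returns an $\epsilon$-decomposition with probability at least $1-n^{-2}$.*

## 5 Conclusion

A noisy orthogonal tensor of any order can be decomposed from about $k$ slices plus a $\delta^2/\epsilon^2$ fraction of its entries, and this fraction is necessary. The term $kn^2$ is not settled. We prove only $\Omega(n^2)$ against it, and that noiseless bound does not cover even $p$ with positive weights. In the setting of [DSY23], the remaining gap is a factor $k$ at $p=3$. The optimal number of entries for $\epsilon>\lambda/\sqrt n$ is also left open.

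# Appendix

**Roadmap.** Section A proves the basic facts and states the tools we cite. Section B proves Lemmas 4.4–4.6. Section C combines them and counts the cost. Section D proves the lower bounds.

## A Preliminary

### A.1 Basic facts

*Proof of Fact 4.1.* Contract each $v_i^{\otimes p}$ with $e_{a_1},\dots,e_{a_r}$. The bound on $E_J$ follows from Banach's theorem. ∎

*Proof of Fact 4.2.* For every $x$,

$$\sqrt{\|B^\top x\|^2+t^2\|x\|^2}\le\sqrt{\|B'^\top x\|^2+t^2\|x\|^2}+b\|x\|\le(1+b/t)\sqrt{\|B'^\top x\|^2+t^2\|x\|^2},$$

where the first step is the triangle inequality, and the second bounds $t\|x\|$ by the square root. ∎

*Proof of Fact 4.3.* Normalizing moves $x$ by $|\|x\|-1|\le\|x-v\|$. For the second claim, replace the tensor factors one at a time. ∎

### A.2 Tools from earlier work

**Fact A.1** (LowRank; [MM15, Theorem 1]). *Let $B\in\mathbb R^{n\times n}$ be symmetric. With probability $1-e^{-C\ell}$, one can find $Z$ with $\tilde O(k)$ orthonormal columns and*

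$$\|(I-ZZ^\top)B\|\le2\sigma_{k+1}(B).$$

*This takes $\tilde O(1)$ products of $B$ with $n\times k$ matrices, $\tilde O(nk^2)$ other operations, and $\tilde O(nk)$ space and random numbers.*

The cited theorem gives this bound with constant probability, by simultaneous iteration. We take the span of $O(\ell)$ independent outputs. By convention $\sigma_{n+1}=0$.

**Fact A.2** (Bernstein). *Let $S$ be a sum of independent variables, each within $b$ of its mean, with total variance at most $\nu$. Then $\Pr[|S-\mathbb ES|\ge t]\le2\exp(-t^2/(2\nu+2bt/3))$.*

**Fact A.3** ([Tro12]). *For symmetric $n\times n$ matrices $B_j$ and independent standard Gaussians $g_j$, we have $\Pr[\|\sum_jg_jB_j\|\ge t]\le2n\exp(-t^2/(2\|\sum_jB_j^2\|))$.*

**Fact A.4** (Davis–Kahan, see [YWS15]). *Let $H,H^*$ be symmetric, and let the two largest eigenvalues of $H^*$ differ by $g>0$. Up to sign, their top unit eigenvectors are within distance $2^{3/2}\|H-H^*\|/g$.*

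**Fact A.5** (Majority selection, see [HS16]). *Suppose more than half of some given points lie within distance $b$ of $v$. Select the given point that is the center of the smallest ball containing more than half of them. It lies within $3b$ of $v$.*

Indeed, that ball has radius at most $2b$ and contains a point within $b$ of $v$.

## B More Analysis

### B.1 Scores

In Sections B.1 and B.2, fix $\theta\ge\theta_*$ and a matrix $G$ with

$$\tfrac12G_\theta\preceq G\preceq8G_\theta .\tag{2}$$

Put $\zeta:=\delta^2/\theta^2$. By (1), $\zeta\le n^{-r}$. For the analysis, define for $i\in[n]$

$$\omega_i:=\frac{\lambda_i^2}{\lambda_i^2+\theta^2},\qquad y_i(a):=\omega_i^{1/r}v_i(a)^2,\qquad f_i(a):=y_i(a)+\frac1n .$$

For $a\in[n]$, let $S_a:=M_{(a,\dots,a)}$ and $Z_a:=\mathrm{LowRank}(S_a)$. We use the same stored random numbers for all $a$. Thus every $Z_a$ is fixed before sampling begins, but it is computed only when needed.

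**Definition B.1** (Scores). Let $\phi_a:=S_ae_a$ and $\hat S_a:=S_aZ_aZ_a^\top$. Put

$$\tau_a:=(\phi_a^\top G^{-1}\phi_a+\zeta)^{1/(r+1)},\qquad X_a:=\hat S_a^\top G^{-1}\hat S_a+\zeta I .$$

Let $\mathcal T:=\{1/n,2/n,4/n,\dots\}\cap(0,1]$. For $J=(a_1,\dots,a_s)$ with $0\le s<r$, and for $t\in\mathcal T^s$, put

$$\mathcal H(t):=\{m:t_m>1/n\},\qquad P_{J,t}:=\Big(I+\sum_{m\in\mathcal H(t)}t_m^rX_{a_m}^{-1}\Big)^{-1}.$$

Define $\kappa(\emptyset):=1$ and, for $b\in[n]$,

$$\kappa(J,b):=\frac{\kappa(J)}n+C\Big(\frac{\tau_b}{n^s}+\sum_{t:\,\mathcal H(t)\ne\emptyset}t_1\cdots t_s\,(P_{J,t})_{bb}\Big).$$

**Lemma B.2.** *Suppose that*

- *(2) holds;*
- *LowRank succeeds on $S_a$ for every $a\in[n]$.*

*Then, for $0\le s\le r$:*

1. *$\kappa(J)\ge f_i(J)$ for all $J\in[n]^s$ and $i\in[k]$.*
2. *$\sum_{J\in[n]^s}\kappa(J)\lesssim(k+\zeta n^{r+1})\log^rn$.*

*Proof.* Let $S_a^*:=M^*_{(a,\dots,a)}$. By Fact 4.1, $\sigma_{k+1}(S_a)\le\delta$. Hence $\|\hat S_a-S_a^*\|\le3\delta$, and also $\|\phi_a-S_a^*e_a\|\le\delta$. After multiplication by $G_\theta^{-1/2}$, both errors are at most $3\sqrt\zeta$. Using (2), and Fact 4.2 in both directions with ridge $\zeta$, we get

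$$\tau_a^{r+1}\asymp\sum_{i=1}^k\omega_iv_i(a)^{2r+2}+\zeta,\qquad X_a\asymp\sum_{i=1}^n(y_i(a)^r+\zeta)v_iv_i^\top .$$

Since $\omega_i\le1$ and $x^{1/(r+1)}$ is subadditive, the first relation gives

$$\tau_a\gtrsim y_i(a),\qquad\sum_a\tau_a\lesssim k+n\zeta^{1/(r+1)}\lesssim k+\zeta n^{r+1}.\tag{3}$$

Since inversion reverses the positive semidefinite order, the second relation gives

$$P_{J,t}\asymp\sum_{i=1}^n\pi_iv_iv_i^\top,\qquad\pi_i:=\Big(1+\sum_{m\in\mathcal H(t)}\frac{t_m^r}{y_i(a_m)^r+\zeta}\Big)^{-1}.\tag{4}$$

**Proof of Part 1.** We use induction on $s$. We have $f_i(J,b)=f_i(J)/n+f_i(J)y_i(b)$, and the first term is at most $\kappa(J)/n$.

For the second term, let $t_m$ be the largest element of $\mathcal T$ that is at most $\max\{y_i(a_m),1/n\}$. Then $f_i(a_m)\le3t_m$.

- If $\mathcal H(t)=\emptyset$, then $f_i(J)y_i(b)\lesssim n^{-s}\tau_b$ by (3).
- Otherwise $t_m\le y_i(a_m)$ for each $m\in\mathcal H(t)$, so $\pi_i\ge1/r$. By (4), $(P_{J,t})_{bb}\gtrsim v_i(b)^2\ge y_i(b)$. Hence $f_i(J)y_i(b)\lesssim t_1\cdots t_s(P_{J,t})_{bb}$.

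In both cases the definition of $\kappa(J,b)$ covers the second term.

**Proof of Part 2.** Fix $J\in[n]^s$ with $s<r$, and $t$ with $\mathcal H(t)\neq\emptyset$. For $i\le k$,

$$\pi_i\le\pi_i^{|\mathcal H(t)|/r}\le\prod_{m\in\mathcal H(t)}\frac{(y_i(a_m)^r+\zeta)^{1/r}}{t_m}\le\prod_{m\in\mathcal H(t)}\frac{f_i(a_m)}{t_m},$$

where the first step uses $\pi_i\le1$, the second keeps one summand of $1/\pi_i$ in each factor, and the third uses $\zeta\le n^{-r}$. For the remaining $m$ we have $t_m=1/n\le f_i(a_m)$. So $t_1\cdots t_s\pi_i\le f_i(J)$.

For $i>k$ we have $y_i=0$. With $t_{\max}=\max_mt_m$, this gives

$$t_1\cdots t_s\pi_i\le\zeta\,t_{\max}^{s-r}\le\zeta n^{r-s}.$$

Take traces in (4) and use $\sum_Jf_i(J)\le2^s$. We obtain

$$\sum_{J\in[n]^s}t_1\cdots t_s\operatorname{tr}P_{J,t}\lesssim k+\zeta n^{r+1}.$$

There are $O(\log^sn)$ choices of $t$. Together with (3), this shows that the total score grows by $O((k+\zeta n^{r+1})\log^sn)$ from length $s$ to length $s+1$. ∎

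### B.2 Sampling the slices

Let $L:=C\ell/\eta^2$ and $\alpha(\emptyset):=1$. For $s=0,\dots,r-1$, consider every $J\in[n]^s$ with $\alpha(J)>0$ and every $b\in[n]$. Keep $(J,b)$ independently with probability

$$q_{J,b}:=\min\{1,\ L\,\alpha(J)\,\kappa(J,b)\}.$$

If it is kept, set $\alpha(J,b):=\alpha(J)/q_{J,b}$. All other weights are zero.

**Lemma B.3.** *Suppose the conditions of Lemma B.2 hold. Then the expected number of kept multi-indices is $\tilde O(k+\zeta n^{r+1})$. Moreover, with probability $1-e^{-C\ell}$,*

$$\sum_{J\in[n]^r}\alpha(J)\le2n^r,\qquad\sqrt{\omega_i\omega_j}\,\big|\Sigma_{ij}-\mathbf 1[i=j]\big|\le\eta\quad\text{for all }i,j\in[k].\tag{5}$$

*Proof.* All scores are positive, so $\mathbb E\alpha(J)=1$. Thus $(J,b)$ is kept with probability at most $L\kappa(J,b)$. Part 2 of Lemma B.2 gives the size bound.

Let $h\in\mathbb R^n$ satisfy $\sum_a|h(a)|\le1$ and $|h(J)|\le\kappa(J)$ for all $J$. Put $U_s(h):=\sum_{J\in[n]^s}\alpha(J)h(J)$. We show by induction, for $h$ and $|h|$ together, that with high probability

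$$\Big|U_s(h)-\Big(\sum_ah(a)\Big)^s\Big|\le s\eta/r .$$

Condition on the weights of length $s$. Then $U_{s+1}(h)$ is a sum of independent terms, with mean $U_s(h)\sum_bh(b)$. Terms with $q_{J,b}=1$ are deterministic. Every other term equals either $0$ or $h(J,b)/(L\kappa(J,b))$, whose absolute value is at most $1/L$. So the total variance is at most $U_s(|h|)/L\le2/L$. By Fact A.2, the deviation exceeds $\eta/r$ with probability at most $2e^{-\Omega(L\eta^2)}$. This completes the induction.

Apply this to $h(a)=1/n$ and to $h(a)=(\omega_i\omega_j)^{1/(2r)}v_i(a)v_j(a)$. In both cases $\sum_a|h(a)|\le1$ and $|h(J)|\le\sqrt{f_i(J)f_j(J)}\le\kappa(J)$. A union bound gives (5). ∎

If the sample exceeds twice the bound on its expected size, we abandon it and try again, at most $O(\ell)$ times. By Markov's inequality and a union bound over the attempts, the size bound and (5) hold together with probability $1-e^{-C\ell}$.

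### B.3 Proof of Lemma 4.4

The starting matrix $G=\theta^2I$ satisfies (2), since $\theta\ge\Lambda$. Suppose (2) holds at some level $\theta$, and the random steps at that level succeed.

Let $B$ be the horizontal concatenation of the matrices $\sqrt{\alpha(J)}M_J$, so that $Y=BB^\top$. Define $B^*$ in the same way from $M_J^*$. By Fact 4.1 and (5),

$$\|B-B^*\|^2\le\delta^2\sum_J\alpha(J)\le\beta^2,\qquad B^*B^{*\top}=\sum_{i=1}^k\lambda_i^2\Sigma_{ii}v_iv_i^\top .$$

Also, (5) says that $\lambda_i^2|\Sigma_{ii}-1|\le\eta(\lambda_i^2+\theta^2)$. Therefore

$$(1-\eta)G_\theta\preceq B^*B^{*\top}+\theta^2I\preceq(1+\eta)G_\theta .$$

Let $\Pi:=ZZ^\top$. Since $B^*$ has rank at most $k$, Fact A.1 gives

$$\|(I-\Pi)B\|^2\le\|(I-\Pi)Y\|\le2\beta^2.$$

Hence $\|\Pi B-B^*\|\le3\beta\le3\eta\theta$, by (1). By Fact 4.2 and $\eta\le1/20$, the new matrix $G=\Pi BB^\top\Pi+\theta^2I$ satisfies

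$$(1-8\eta)G_\theta\preceq G\preceq(1+8\eta)G_\theta .$$

Since $G_{\theta/2}\preceq G_\theta\preceq4G_{\theta/2}$, this implies (2) at the next level. There are $O(\ell)$ levels, so all random steps succeed with probability at least $1-n^{-2}$.

At the last level, the display above is Part 3. There $\omega_i\ge1/2$ for $i\le k$, so (5) gives Part 2. Consequently $B^*B^{*\top}\succeq\frac12\lambda^2VV^\top$, and

$$\|(I-\Pi)V\|\le\frac{\sqrt2}{\lambda}\|(I-\Pi)B^*\|\le\frac{3\sqrt2\,\beta}{\lambda}\le\eta,$$

where the second step uses the bounds on $B-B^*$ and $(I-\Pi)B$, and the last uses (1). This is Part 4.

Finally, at every level $\zeta n^{r+1}\le n$. Since $\epsilon^2\le\lambda^2/n$, we also have $\zeta n^{r+1}\le K/\eta$. With (5), this gives Part 1. ∎

### B.4 Proof of Lemma 4.5

Write $\theta=\theta_*$ and $\Pi=ZZ^\top$. In one trial, the noiseless part of $M$ is $M^*=\sum_{i\le k}\lambda_i\gamma_iv_iv_i^\top$, where $\gamma\sim\mathcal N(0,\Sigma)$. Put

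$$H:=\Pi MG^{-1}M\Pi,\qquad H^*:=\sum_{i=1}^k\gamma_i^2v_iv_i^\top .$$

Call the trial *accepted* if the two largest eigenvalues of $H$ differ by at least $1/2$.

**Bounding $\|H-H^*\|$.** We have $\|\sum_J\alpha(J)E_J^2\|\le\beta^2$. By Fact A.3 and the Gaussian tail bound, with probability $1-n^{-3}$ every trial satisfies

$$\max_i|\gamma_i|\lesssim\sqrt{\log n},\qquad\|M-M^*\|\lesssim\beta\sqrt{\log n}.$$

Then $\|G_\theta^{-1/2}M^*\|\lesssim\sqrt{\log n}$, and by (1), $\|G_\theta^{-1/2}(M-M^*)\|\lesssim\eta\sqrt{\log n}$. Using Part 3 of Lemma 4.4, we find that $MG^{-1}M$ is within $O(\eta\log n)$ of

$$M^*G_\theta^{-1}M^*=\sum_{i=1}^k\omega_i\gamma_i^2v_iv_i^\top .$$

Now $1-\omega_i\le\eta$ and $\|(I-\Pi)V\|\le\eta$. Hence $\|H-H^*\|\lesssim\eta\log n=c_2$. Choose $c_2$ so that $\|H-H^*\|\le c_1/12$.

**Accepted vectors are accurate.** In an accepted trial, $H^*$ has top gap at least $1/4$, so its top eigenvector is some $v_i$ with $i\le k$. By Fact A.4, the top eigenvector of $H$ is within $c_1$ of $\pm v_i$. We call it new if its inner product with every vector kept so far has absolute value below $1/2$. This keeps exactly one vector for each component that appears.

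**Every component appears.** Fix $i$ and let $t_0:=\sqrt{2\log(4k)}$. Integrating the Gaussian density gives

$$\Pr\big[\gamma_i/\sqrt{\Sigma_{ii}}\in[t_0+1/t_0,\ t_0+2/t_0]\big]\gtrsim1/(kt_0).$$

The variables $\gamma_j-\Sigma_{ij}\gamma_i/\Sigma_{ii}$, for $j\neq i$, are jointly independent of $\gamma_i$ and have variance at most $1+2\eta$. With probability at least $1-2ke^{-t_0^2/2}=1/2$, all of them have absolute value at most $\sqrt{1+2\eta}\,t_0$. When both events occur,

$$\gamma_i^2\ge(1-2\eta)(t_0^2+2),\qquad\gamma_j^2\le(1+O(\eta))t_0^2\quad(j\neq i).$$

Since $\eta t_0^2\lesssim c_2$, the vector $v_i$ is then the top eigenvector of $H^*$, with gap at least $1$. So the trial is accepted. With $Ck\log^{3/2}n$ trials, every $i$ appears with probability $1-n^{-3}$.

**Estimating $|\lambda_i|$.** For $\nu\ge\lambda$, let $\psi_i(\nu):=\nu^2u_i^\top(G+\nu^2I)^{-1}u_i$. The matrix $\nu^2(G+\nu^2I)^{-1}$ is within $O(\eta)$ of $\nu^2(G_\theta+\nu^2I)^{-1}$, which has norm at most $1$. Since $\theta^2\le\eta\nu^2$,

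$$\Big|\psi_i(\nu)-\frac{\nu^2}{\nu^2+\lambda_i^2}\Big|\le O(c_1+\eta)\le0.1 .$$

Thus $\psi_i(\nu)<1/2$ for $\nu\le|\lambda_i|/2$, and $\psi_i(\nu)>1/2$ for $\nu\ge2|\lambda_i|$. Let $\bar\lambda_i$ be the first $\nu\in\{\lambda,2\lambda,\dots\}$ with $\psi_i(\nu)\ge1/2$. It satisfies the claimed bounds. ∎

### B.5 Probes

Put

$$\epsilon':=c_1\epsilon,\qquad N:=\lceil32K/c_1^4\rceil,\qquad T:=\lceil C\ell\rceil .$$

For a random vector or scalar $X$, write $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$.

**Definition B.4** (Probe). Let $F,F'\subseteq[k]$ be disjoint, with $F'\neq\emptyset$. Let $\{\tilde v_j\}_{j\in F}$ be orthonormal. For each $i\in F'$, let $\tilde v_i$ be a unit vector orthogonal to all of them. Let $W$ be the matrix with orthonormal columns $\tilde v_j^{\otimes r}$, $j\in F$. Define a distribution on $[n]^r$ by

$$q(J):=\frac1{2n^r}+\frac1{2|F\cup F'|}\sum_{j\in F\cup F'}\tilde v_j(J)^2 .$$

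Let $D_1,\dots,D_T$ be independent copies of the diagonal matrix $\frac1N\sum_{m=1}^Ne_{J_m}e_{J_m}^\top/q(J_m)$, where the $J_m$ are independent samples from $q$. For $i\in F'$, set $w_0=d_1=\tilde v_i^{\otimes r}$ and $w_1=D_1d_1$. For $t\ge2$, set

$$d_t=-WW^\top w_{t-1},\qquad w_t=w_{t-1}+D_td_t .$$

The *probe* for $i$ is $w:=w_T$. All $i\in F'$ use the same $D_1,\dots,D_T$.

**Lemma B.5.** *Suppose that*

- *$w$ is the probe for $i$;*
- *$z\in\mathbb R^{n^r}$ and the unit vector $x\in\mathbb R^n$ are fixed before it is sampled.*

*Then:*

1. *$\|W^\top w\|_{L^2}\le c_1^T$.*
2. *$\|\langle w-w_0,z\rangle\|_{L^2}\le2c_1\|z\|$, and hence $\|\langle w,z\rangle\|_{L^2}\le2\|z\|$.*
3. *$\|E(I,x,w)\|_{L^2}\le c_1\epsilon'$.*

*Proof.* We have $\mathbb ED_t=I$. For a fixed vector $d$ and a linear map $\Phi$ into a Euclidean space, independence of the samples gives

$$\mathbb E\|\Phi(D_t-I)d\|^2\le\frac1N\sum_J\frac{d(J)^2\,\|\Phi e_J\|^2}{q(J)} .\tag{6}$$

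Let $\Psi:=I-WW^\top$. This is an orthogonal projection, and $\Psi w_0=w_0$. For every $t\ge1$ we have $w_t=\Psi w_{t-1}+(D_t-I)d_t$. Therefore

$$w-w_0=\sum_{t=1}^T\Psi^{T-t}(D_t-I)d_t .\tag{7}$$

The vector $d_t$ depends only on $D_1,\dots,D_{t-1}$. So the terms of (7) are martingale differences, and their second moments add under any linear map.

**Proof of Part 1.** We have $W^\top w_t=W^\top(D_t-I)d_t$ and $\|W^\top e_J\|^2\le2kq(J)$. By (6),

$$\mathbb E\|W^\top w_t\|^2\le\frac{2k}N\,\mathbb E\|d_t\|^2\le c_1^2\,\mathbb E\|d_t\|^2 .$$

Since $\|d_1\|=1$ and $\|d_{t+1}\|=\|W^\top w_t\|$, Part 1 follows. We also get $\sum_t\mathbb E\|d_t\|^2\le2$.

**Proof of Part 2.** For every $t$, we have $d_t(J)^2\le2kq(J)\|d_t\|^2$. For $t=1$ this follows from the definition of $q$. For $t\ge2$ it follows from Cauchy–Schwarz, because $d_t$ lies in the range of $W$. By (6) and (7),

$$\mathbb E\langle w-w_0,z\rangle^2\le\frac{2k}N\sum_t\|\Psi^{T-t}z\|^2\,\mathbb E\|d_t\|^2\le2c_1^2\|z\|^2 .$$

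**Proof of Part 3.** Let $\Phi z:=E(I,x,z)$. Banach's theorem gives $\|\Phi e_J\|\le\delta$ and $\|\Phi w_0\|\le\delta$. We claim that also $\|\Phi WW^\top e_J\|\le\delta$. For $r=1$, this holds because $\|WW^\top e_J\|\le1$. For $r\ge2$,

$$\|\Phi WW^\top e_J\|\le\delta\sum_{j\in F}|\tilde v_j(J)|\le\delta\sum_{j\in F}|\tilde v_j(a_1)|\,|\tilde v_j(a_2)|\le\delta,$$

where the first step expands $WW^\top e_J=\sum_j\tilde v_j(J)\tilde v_j^{\otimes r}$, the second drops factors of size at most $1$, and the last uses Cauchy–Schwarz and orthonormality.

Thus $\|\Phi\Psi^{T-t}e_J\|\le2\delta$. Using (6), (7) and $q(J)\ge1/(2n^r)$, we get

$$\mathbb E\|\Phi w\|^2\le\delta^2+16n^r\delta^2/N\le c_1^4\epsilon^2,$$

where the last step holds by the choice of $N$ and for $c_0\le c_1^2/2$. ∎

### B.6 Proof of Lemma 4.6

Choose the signs of the pairs $(\lambda_i,v_i)$ so that $\|u_i-v_i\|\le c_1$. Group the components by the value of $\bar\lambda_i$, and process the $O(\ell)$ groups in decreasing order. By Lemma 4.5,

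$$\bar\lambda_j\le\bar\lambda_i\quad\Longrightarrow\quad|\lambda_j|\le8|\lambda_i| .\tag{8}$$

Let $F'$ be the current group, and let $F$ be the union of the earlier groups. The induction hypothesis is that $\|\hat v_j-v_j\|\le\epsilon'/|\lambda_j|$ for all $j\in F$.

**Orthogonalization.** Obtain $\{\tilde v_j\}_{j\in F}$ by applying Gram–Schmidt to the $\hat v_j$, in decreasing order of $\bar\lambda_j$. For $i\in F'$, obtain $\tilde v_i$ by projecting $u_i$ orthogonally to these vectors and normalizing.

Fix $j\in F\cup F'$, and consider the matrix of estimates against which it is orthogonalized. By (8) and $\sqrt k\,\epsilon\le\lambda$, this matrix is within

$$\xi_j:=8\sqrt k\,\epsilon'/|\lambda_j|\le8c_1\lambda/|\lambda_j|$$

of the corresponding columns of $V$, in spectral norm. Those columns are orthogonal to $v_j$. So the projection of $v_j$ onto the span of these estimates has norm at most $\xi_j/(1-\xi_j)\le2\xi_j$. Fact 4.3 now gives

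$$\|\tilde v_j-v_j\|\le34c_1\lambda/|\lambda_j|\quad(j\in F),\qquad\|\tilde v_i-v_i\|\le34c_1\quad(i\in F').\tag{9}$$

**Eigenvalues of the probed signal.** Fix $i\in F'$ and a probe $w$ for $i$. Put $\mu_j:=\lambda_j\langle w,v_j^{\otimes r}\rangle$. We claim that

$$\big\|\mu_j-\lambda_i\mathbf 1[i=j]\big\|_{L^2}\lesssim c_1|\lambda_i|\qquad\text{for all }j\in[k].\tag{10}$$

If $j\notin F$, then $|\lambda_j|\le8|\lambda_i|$. By (9) and Fact 4.3, $|\langle w_0,v_j^{\otimes r}\rangle-\mathbf 1[i=j]|\lesssim c_1$. Part 2 of Lemma B.5 then gives (10).

If $j\in F$, then

$$\|\mu_j\|_{L^2}\le\Lambda\|W^\top w\|_{L^2}+|\lambda_j|\,\|\langle w,v_j^{\otimes r}-\tilde v_j^{\otimes r}\rangle\|_{L^2}\le\Lambda c_1^T+2r|\lambda_j|\,\|\tilde v_j-v_j\|\lesssim c_1\lambda,$$

where the first step is the triangle inequality, the second uses Lemma B.5 and Fact 4.3, and the last uses (9) and the choice of $T$.

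**One power step.** Let $x$ be a unit vector with $\Delta:=\|x-v_i\|\le c_1$, and draw a fresh probe $w$. Then

$$x':=A(I,x,w)=\mu_i\langle x,v_i\rangle v_i+R,\qquad R:=\sum_{j\in[k]\setminus\{i\}}\mu_j\langle x,v_j\rangle v_j+E(I,x,w).$$

The $v_j$ are orthonormal and $\sum_{j\neq i}\langle x,v_j\rangle^2\le\Delta^2$. So (10) and Part 3 of Lemma B.5 give $\|R\|_{L^2}\lesssim c_1(|\lambda_i|\Delta+\epsilon')$. By Markov's inequality, and Part 2 of Lemma B.5 for the third bound, with probability at least $0.9$ we have

$$|\mu_i-\lambda_i|\lesssim c_1|\lambda_i|,\qquad\|R\|\lesssim c_1(|\lambda_i|\Delta+\epsilon'),\qquad|\langle w,x^{\otimes r}-v_i^{\otimes r}\rangle|\lesssim\Delta .\tag{11}$$

On this event $|\mu_i\langle x,v_i\rangle|\ge|\lambda_i|/2$. Normalize $x'$, and choose its sign to have positive inner product with $x$. By Fact 4.3, the result is within $O(c_1)(\Delta+\epsilon'/|\lambda_i|)$ of $v_i$.

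**Bounding $\|\hat v_i-v_i\|$.** Start from $x=u_i$. In each step, form $O(\ell)$ candidates from independent probes, and select one by Fact A.5. For small $c_1$, with probability $1-e^{-C\ell}$ the new error is at most

$$\tfrac14(\Delta+\epsilon'/|\lambda_i|).$$

This is again at most $c_1$. After $O(\ell)$ steps the error is at most $\epsilon'/|\lambda_i|$. Take $\hat v_i$ to be the last iterate. This extends the induction hypothesis to $F'$.

**Bounding $|\hat\lambda_i-\lambda_i|$.** Take $x=\hat v_i$ and a fresh probe, so that $|\lambda_i|\Delta\le\epsilon'$. On the event (11),

$$\langle x,x'\rangle=\mu_i+O(\epsilon'),\qquad\langle w,x^{\otimes r}\rangle=\mu_i/\lambda_i+O(\epsilon'/|\lambda_i|)\ge\tfrac12 .$$

Their ratio is therefore within $O(\epsilon')=O(c_1\epsilon)$ of $\lambda_i$. For small $c_1$ this error is at most $\epsilon$. Let $\hat\lambda_i$ be the median of $O(\ell)$ independent ratios. A union bound over all components and steps finishes the proof. ∎

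## C Combine

**Theorem C.1** (Formal version of Theorem 1.1). *Suppose that*

- *$p\ge3$ is fixed and $1\le k\le n$;*
- *Assumption 3.1 holds;*
- *$Q=kn^2+n^p\delta^2/\epsilon^2$.*

*Then Algorithm 1 returns an $\epsilon$-decomposition with probability at least $1-1/n$. It reads $\tilde O(Q)$ entries, takes $\tilde O(kQ)$ time, and uses $\tilde O(nk)$ space. If $k\le n^{0.32}$, an implementation without this space bound takes $\tilde O(Q)\cdot n^{o(1)}$ time.*

*Proof.* Correctness follows from Lemmas 4.4–4.6, since $3n^{-2}\le1/n$. It remains to count the cost. A *block product* is the product of a slice with an $n\times k$ matrix. Done directly, it takes $O(kn^2)$ time and $O(nk)$ space.

**Sparsify.** We store $G$ as a multiple of the identity plus a matrix of rank $\tilde O(k)$. The numbers $\tau_a$ need the $n^2$ entries of the fibers $\phi_a$ and $\tilde O(kn^2)$ time.

Each kept prefix $J$ needs at most $r$ diagonal slices and $\tilde O(1)$ block products. The matrices $X_{a_m}$ are scalar on the orthogonal complement of a common subspace of dimension $\tilde O(k)$. So the diagonals of all $P_{J,t}$ cost $\tilde O(nk^2)$ operations. We process the prefixes one at a time, and store only their $\tilde O(n)$ weights and scores.

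The matrix $Y$ is never formed. Applying it to $k$ vectors takes $\tilde O(K)$ block products.

**Refine.** Each batch of probes is shared by a whole group and samples $TN=\tilde O(K)$ slices. There are $\tilde O(1)$ batches. The probes are never stored. For each $i\in F'$, we accumulate only $W^\top w_t$, $A(I,x,w_t)$ and $\langle w_t,x^{\otimes r}\rangle$, and the first of these determines $d_{t+1}$. Each sample costs one block product and $O(nk)$ other operations.

In total, Sparsify and Refine use $\tilde O(K)$ block products, $\tilde O(K(n^2+nk^2))$ other operations, and $\tilde O(nk)$ space.

**WarmStart.** This stage reads no new entries. In each of the $\tilde O(k)$ trials, we generate $M$ one row at a time and compute $MZ$. This takes $\tilde O(Kn^2)$ time and $\tilde O(nk)$ space. We then form and diagonalize $(MZ)^\top G^{-1}(MZ)$ in $\tilde O(nk^2)$ time.

Since $Q=Kn^2$, the bounds on entries, time and space follow.

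**Small rank.** Let $k\le n^{0.32}$. Rectangular matrix multiplication performs a block product in $n^{2+o(1)}$ operations [VXXZ24]. In WarmStart, we compute and store each $M_JZ$ once. All trials together then cost $\tilde O(Knk^2)$. Since $nk^2\le n^2$, the total time is $\tilde O(Q)\cdot n^{o(1)}$. ∎

## D Lower Bounds

**Theorem D.1** (Formal version of Theorem 1.2). *Suppose that*

- *$p\ge3$ is fixed, $n$ is sufficiently large, and $1\le k\le n/2$;*
- *$0<\epsilon\le\lambda/\sqrt n$ and $\delta\ge0$;*
- *an adaptive randomized algorithm reads at most $Q'$ entries;*
- *it returns an $\epsilon$-decomposition with probability at least $2/3$ whenever $\lambda_1=\dots=\lambda_k=\lambda$ and $\|E\|\le\delta$.*

*Then:*

1. *$Q'=\Omega(n^p\delta^2/\epsilon^2)$.*
2. *If $p$ is odd and $k\ge6$, then $Q'=\Omega(n^2)$. The same holds for even $p$ and $k\ge2$ if the algorithm must handle weights $\pm\lambda$.*

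*Proof.* Let $d$ be the largest even integer at most $n/2$. The hard components are supported on $[d]$. We pad the rank to $k$ with fixed coordinate vectors outside $[d]$, each of weight $\lambda$.

**Proof of Part 1.** Assume $\delta>0$. By the Gilbert–Varshamov bound, there is a set $\mathcal C\subseteq\{\pm1\}^{d/2}$ of size at least $e^{d/16}$ with pairwise Hamming distance at least $d/8$. Put $h:=4\epsilon/\lambda\le1$. For $z\in\mathcal C$, define the unit vector

$$v_z:=\frac{\mathbf 1+h\,(z,-z)}{\sqrt{d(1+h^2)}}\in\mathbb R^d .$$

For $z\neq z'$, we have $\|v_z-v_{z'}\|\ge h/\sqrt2>2\epsilon/\lambda$. These vectors have nonnegative entries, so $v_z$ is at distance at least $\sqrt2$ from $-v_{z'}$. It is also orthogonal to the padding. Hence an $\epsilon$-decomposition determines $z$.

Draw $z$ uniformly from $\mathcal C$. Let $E$ be symmetric, with one independent $\mathcal N(0,\varsigma^2)$ value for each multiset of indices. For fixed unit vectors, $E(x_1,\dots,x_p)$ has variance at most $p!\,\varsigma^2$. Take a union bound over a $1/(2p)$-net of the sphere in each argument. It gives $\|E\|\le C\varsigma\sqrt n$ with probability $0.99$. Choose $\varsigma=\delta/(C\sqrt n)$. The algorithm then identifies $z$ with probability at least $0.65$.

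Corresponding entries of $\lambda v_z^{\otimes p}$ and $\lambda v_{z'}^{\otimes p}$ differ by at most

$$\lambda d^{-p/2}\big((1+h)^p-(1-h)^p\big)\lesssim\epsilon\,n^{-p/2}.$$

We may assume that no multiset is queried twice. By the chain rule, the Kullback–Leibler divergence between the transcripts for $z$ and $z'$ is $O(Q'\epsilon^2n^{-p}/\varsigma^2)$. This also bounds the mutual information between $z$ and the transcript. Fano's inequality gives

$$Q'\epsilon^2n^{1-p}/\delta^2\gtrsim0.65\cdot d/16-\log2\gtrsim n .$$

**Proof of Part 2.** Let $p$ be odd, and put $g:=5^{1/p}<2$. Form a $21\times6$ matrix with these rows:

- the six vectors with one entry $-g$ and five entries $1$;
- the fifteen vectors $\sqrt{4-2g}\,(e_a-e_b)$, for $1\le a<b\le6$.

For two distinct columns, the first family contributes $4-2g$ to their inner product, and the second contributes $-(4-2g)$. All columns have the same norm. After a common scaling, they are orthonormal vectors $v_1,\dots,v_6$. In each row, the $p$-th powers of the entries sum to zero. So $\lambda\sum_{i=1}^6v_i^{\otimes p}$ has zero diagonal.

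Place this tensor on a uniformly random set $S\subseteq[d]$ of $21$ coordinates, and take $E=0$. Fix the algorithm's randomness, and run it on the padding alone for at most $Q'$ reads. This fixes its queries and its output, if any. The run on the true input is identical unless some query contains two distinct elements of $S$. That has probability at most $\frac{420\,Q'}{d(d-1)}\binom p2$.

A correct output has exactly six vectors whose largest entry in absolute value lies in $[d]$. All six of these positions lie in $S$, because $\epsilon/\lambda<1/(2\sqrt{21})$. So a fixed output is correct with probability at most $21/d$. Averaging over the algorithm's randomness gives

$$\frac23\le\frac{420\,Q'}{d(d-1)}\binom p2+\frac{21}d,$$

and hence $Q'=\Omega(n^2)$.

For even $p$, use $\lambda(v_+^{\otimes p}-v_-^{\otimes p})$ with $v_\pm=(e_1\pm e_2)/\sqrt2$. Its diagonal is also zero, and the same argument applies. ∎
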